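# The spectrum of monotone independence samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gåsemyr showed that, for a non-atomic target, the spectrum of the independent Metropolis-Hastings operator consists of 1 and the essential range $\Lambda$ of the rejection probability. We determine the spectrum for a larger class of samplers, which we call monotone. It contains the independence sampler with any positive nondecreasing acceptance function, iterated sampling importance resampling, and two multiple-try algorithms. For a non-atomic target the spectrum consists of 1, $\Lambda$, and at most one simple eigenvalue in each bounded gap of $\Lambda$, located by a scalar equation. Among positive nondecreasing acceptance functions, only multiples of the Metropolis function never produce such eigenvalues. For Barker's rule and its generalizations we obtain an explicit representation of the operator. We also study the spectral type. If the kernel is $C^2$ with strictly negative partial derivatives, and the importance weight has a density locally bounded away from zero between its extreme values, then the operator on centred functions is unitarily equivalent to multiplication by the rejection probability.

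*Key words:* Barker's algorithm, Independent chain, Interlacing, Iterated sampling importance resampling, Multiple-try Metropolis, Spectral type.

## 1 Introduction

Let $\pi$ and $q$ be a target and a proposal distribution on a space $\Omega$, with positive densities with respect to a $\sigma$-finite measure. Write $w=\pi/q$ for the importance weight and $\nu$ for its distribution under $\pi$, so that $\int u^{-1}\nu(du)=1$. Put $B_z=\{w\le z\}$ and $C_z=\{w=z\}$.

Let $\mathcal W$ be the support of $\nu$ in $[0,\infty]$, with extreme points $w_*$ and $w^*$. We allow $w_*=0$ and $w^*=\infty$; note that $0$ and $\infty$ cannot be isolated in $\mathcal W$. A *gap* is a non-empty interval $(\alpha,\beta)$ that is disjoint from $\mathcal W$ and has both endpoints in $\mathcal W$. Necessarily $0<\alpha<\beta<\infty$.

We consider chains that move from $x$ according to $k(w(x),w(y))\pi(dy)$, for a symmetric function $k:(0,\infty)^2\to(0,\infty)$, and otherwise stay at $x$. The rejection probability at weight $u$ and the kernel operator on the complex space $L^2(\pi)$ are

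$$\lambda_u=\lambda(u)=1-\int k(u,v)\,\nu(dv),\qquad Tf(x)=\lambda_{w(x)}f(x)+\int k(w(x),w(y))f(y)\,\pi(dy). \tag{1}$$

We write $T=R+K$ for these two terms, and $T_0$ for the restriction of $T$ to the space $L_0^2$ of functions with mean zero. The sampler is called **monotone** if, for some constant $C$,

- (M1) $k(u,v)\le C/u$, and $0\le k(u,v)-k(u',v)\le C(1/u-1/u')$ whenever $u<u'$;
- (M2) $k(u,u)$ is strictly decreasing in $u$;
- (M3) $\lambda_u\ge0$ for all $u$.

A monotone sampler is called **smooth** if $k$ is $C^2$ and $\partial_uk<0$ everywhere. We define $\lambda_0$ and $\lambda_\infty=1$ as limits, and put $\Lambda=\{\lambda_u:u\in\mathcal W\}$. There are two main groups of examples.

*Acceptance functions.* Let $g:(0,\infty)\to(0,1]$ satisfy $g(t)=tg(1/t)$. Accepting a draw $y$ from $q$ with probability $g(w(y)/w(x))$ gives $k(u,v)=g(v/u)/v$. If $g$ is nondecreasing, then $g(t)/t$ is nonincreasing and at most 1. Hence $g(t)\le t$ and $g$ is 1-Lipschitz, so the sampler is monotone with $C=1$. The Metropolis function is $g(t)=\min(1,t)$. Barker's (1965) function $t/(1+t)$ gives a smooth sampler.

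*Several candidates.* Let $S_j$ be the total weight of $j$ independent draws from $q$, let $S_j'$ be an independent copy, and put $h_n(u)=nE[1/(u+S_{n-1})]$. Consider the three kernels

$$h_n(u+v),\qquad h_n(\max(u,v)),\qquad nE\big[1/\max(u+S_{n-1},\,v+S_{n-1}')\big]. \tag{2}$$

They belong, respectively, to iterated sampling importance resampling (i-SIR; Andrieu et al. (2010)), to the multiple-try sampler of Yang and Liu (2023), and to the multiple-try sampler of Liu et al. (2000) with independent proposals and importance weights. See Bertholom et al. (2026), section 2.2, for these formulas. All three satisfy (M1) with $C=n$, and (M2). They satisfy (M3) because they are bounded by $h_n(v)$, and $\int h_n\,d\nu=1$ by exchangeability. The i-SIR sampler is smooth.

For the Metropolis function, Liu (1996) found the eigenvalues and eigenvectors on finite spaces. Gåsemyr (2006) proved that $\operatorname{spec}(T)=\Lambda\cup\{1\}$ on continuous spaces; see also Atchadé and Perron (2007). Yang and Liu (2023) extended the analysis to the second kernel in (2). In all these cases $k$ is a function of $\max(u,v)$, which gives the operator a triangular structure. For the other two kernels in (2), Bertholom et al. (2026), following Wang (2022), identified $\lambda_{w^*}$ as the exact uniform convergence rate for diffuse targets and bounded weights. This locates the top of the spectrum of $T_0$. To our knowledge the full spectrum has not been determined for those kernels, or for general acceptance functions.

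Our main result, theorem 3, gives the spectrum of every monotone sampler. For non-atomic $\pi$ it reads

$$\operatorname{spec}(T)=\Lambda\cup\{1\}\cup\mathcal E,$$

where $\mathcal E$ consists of at most one simple eigenvalue in $(\lambda_\alpha,\lambda_\beta)$ for each gap $(\alpha,\beta)$. Section 2 proves the inequality that replaces the triangular structure, and treats finite spaces. Section 3 solves the generalized Barker samplers explicitly. Section 4 contains the main theorem and a converse for acceptance functions. Section 5 determines the absolutely continuous part of $T_0$ and, for smooth samplers, locates the singular part.

Several ingredients have precedents. The compact perturbation argument that places $\Lambda$ in the spectrum follows Atchadé and Perron (2007). The level set decomposition in lemma 2 is related to the Laplacian theory of threshold graphs (Merris (1994), Ke et al. (2025)). Interlacing and a secular equation for kernels of rank one appear in Bovier and Faggionato (2005). The eigenfunctions in theorem 2 have the form of the simplest eigenvectors of the model of Gaudin (1976). Section 5 is modelled on the Aronszajn-Donoghue theory of rank one perturbations (Simon (2005)), although $K$ generally has infinite rank.

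## 2 The case of finite state spaces

The sampler is monotone throughout, except in part (i) of proposition 2. The first two lemmas are needed later in full generality, so $\Omega$ is arbitrary until theorem 1. In integrals over $x$ and $y$ we abbreviate $u=w(x)$ and $v=w(y)$.

**Lemma 1.** *The function $\lambda$ is continuous and nondecreasing on $[0,\infty]$, and strictly increasing on $\mathcal W$. The operator $K$ is of trace class.*

*Proof.* Continuity and monotonicity follow from (M1), which also makes $k$ continuous. Suppose that $u<u'$ lie in $\mathcal W\cap(0,\infty)$ and $\lambda_u=\lambda_{u'}$. The nonnegative continuous function $k(u,\cdot)-k(u',\cdot)$ then vanishes on $\mathcal W\cap(0,\infty)$. Thus $k(u,u)=k(u',u)=k(u',u')$, contrary to (M2). Strict monotonicity extends to $0$ and $\infty$ because they are not isolated in $\mathcal W$.

By (M1), $k(u,v)=\int_u^\infty\kappa(s,v)\,ds$ with $0\le\kappa(s,v)\le C/s^2$. Hence $K$ factors through $L^2(ds)$ as the product of the operators with kernels $s^{-1}\mathbf 1\{s>w(x)\}$ and $s\kappa(s,w(y))$. Their squared Hilbert-Schmidt norms are $\int u^{-1}\nu(du)=1$ and

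$$\iint s^2\kappa^2\,ds\,d\nu\le C\iint\kappa\,ds\,d\nu=C(1-\lambda_0).$$

A product of two Hilbert-Schmidt operators is of trace class. ∎

In particular $\operatorname{spec}(R)=\Lambda$. The operator $T$ is self-adjoint, $T\mathbf 1=\mathbf 1$, and

$$\langle(I-T)f,f\rangle=\frac12\iint k(u,v)|f(x)-f(y)|^2\pi(dx)\pi(dy). \tag{3}$$

Our basic device is to centre the kernel at a level $z\in(0,\infty)$. Put

$$m_z(u,v)=k(u,v)-k(u,z)-k(z,v)+k(z,z),$$

and define a bounded self-adjoint operator on $L^2(\pi)$ by

$$H_zf(x)=(\lambda_u-\lambda_z)f(x)+\int m_z(u,v)f(y)\,\pi(dy). \tag{4}$$

We also need the nonnegative functions

$$d_z(u)=\int_{\{v:\,(u-z)(v-z)\le0\}}|k(u,v)-k(z,v)|\,\nu(dv),$$

$$n_z(u,v)=\min\{|k(u,v)-k(z,v)|,\ |k(u,v)-k(u,z)|\}.$$

**Lemma 2.**

*(i) For $f\in L^2_0$, the function $H_zf-(T-\lambda_z)f$ is constant. For every $f\in L^2(\pi)$, $H_zf$ vanishes on $C_z$ and does not depend on the values of $f$ on $C_z$.*

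*(ii) Let $\sigma=\pm1$ and $S=\{\sigma(w-z)>0\}$. If $f$ vanishes outside $S$, then*

$$\sigma\langle H_zf,f\rangle\ge\int d_z(w)|f|^2d\pi+\frac12\iint_{S\times S}n_z(u,v)|f(x)-f(y)|^2\pi(dx)\pi(dy).$$

*(iii) For every $f\in L^2(\pi)$,*

$$\operatorname{Re}\langle H_zf,\operatorname{sgn}(w-z)f\rangle\ge\int d_z(w)|f|^2d\pi.$$

*Proof.* Part (i) follows from (4) and $m_z(z,\cdot)=m_z(\cdot,z)=0$.

For (ii), let $b(u)=|k(u,z)-k(z,z)|$, which is at most $C/z$. For $x,y\in S$, monotonicity gives

$$|k(u,v)-k(z,v)|=\sigma\big(k(z,v)-k(u,v)\big)=b(u)-\sigma m_z(u,v).$$

This has two consequences:

$$\sigma m_z(u,v)=\min(b(u),b(v))-n_z(u,v), \tag{5}$$

$$\sigma(\lambda_u-\lambda_z)=d_z(u)+\int_S\big(b(u)-\sigma m_z(u,v)\big)\pi(dy).$$

Insert the second identity in (4) and use the symmetry of $m_z$. We obtain

$$\sigma\langle H_zf,f\rangle=\int d_z(w)|f|^2d\pi+\pi(S)\int_Sb(w)|f|^2d\pi-\frac12\iint_{S\times S}\sigma m_z(u,v)|f(x)-f(y)|^2\pi(dx)\pi(dy). \tag{6}$$

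All integrals converge absolutely, since $\int|m_z(u,v)|\nu(dv)$ is bounded in $u$. With $A_t=\{x\in S:b(w(x))>t\}$, we have

$$
\begin{aligned}
&\frac12\iint_{S\times S}\min(b(u),b(v))|f(x)-f(y)|^2\pi(dx)\pi(dy)\\
&\qquad=\int_0^\infty\Big(\pi(A_t)\int_{A_t}|f|^2d\pi-\Big|\int_{A_t}f\,d\pi\Big|^2\Big)dt
\le\pi(S)\int_Sb(w)|f|^2d\pi .
\end{aligned}
$$

Together with (5) and (6), this proves (ii).

For (iii), put $f_+=f\mathbf 1\{w>z\}$ and $f_-=f\mathbf 1\{w<z\}$. By (i) and self-adjointness, the left side equals $\langle H_zf_+,f_+\rangle-\langle H_zf_-,f_-\rangle$. Now apply (ii). ∎

Parts (i) and (ii) show that, for $f\in L_0^2$,

$$
\begin{aligned}
\langle Tf,f\rangle&\le\lambda_z\|f\|^2&&\text{if } f=0\text{ on }\{w>z\},\\
\langle Tf,f\rangle&\ge\lambda_z\|f\|^2&&\text{if } f=0\text{ on }\{w<z\}.
\end{aligned}\tag{7}
$$

**Theorem 1.** *Consider a monotone sampler on $\Omega=\{x_1,\dots,x_N\}$, with $w(x_1)\le\dots\le w(x_N)$. The eigenvalues $\theta_1\le\dots\le\theta_{N-1}$ of $T_0$ satisfy*

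$$\lambda_{w(x_j)}\le\theta_j\le\lambda_{w(x_{j+1})}.$$

*If the weights are distinct and $k$ is strictly decreasing in each variable, all these inequalities are strict.*

*Proof.* The centred functions supported on $\{x_1,\dots,x_{j+1}\}$ form a space of dimension $j$. Those supported on $\{x_j,\dots,x_N\}$ form a space of dimension $N-j$. Apply (7) to these spaces, with $z=w(x_{j+1})$ and $z=w(x_j)$ respectively, and use the min-max principle.

Under the extra assumptions, $d_z(u)>0$ for $u\ne z$ because $\nu(\{z\})>0$. A non-zero centred function cannot be supported on the single point $C_z$, so lemma 2 makes (7) strict. ∎

For the Metropolis function, Liu's result says that every upper bound in theorem 1 is attained.

## 3 The case of the generalized Barker and Metropolis rules

Agrawal et al. (2023) introduced the acceptance functions

$$g_r(t)=\frac{t(t^r-1)}{t^{r+1}-1},\qquad g_r(1)=\frac r{r+1},$$

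for $r\ge1$. Barker's function is $g_1$, and the Metropolis function is the limit as $r\to\infty$. We allow any $r>0$ and put $p=r+1$, $\gamma=r/p$.

By scaling, $s^\gamma=c_\gamma\int_0^\infty st^{\gamma-1}(s+t)^{-1}dt$ for all $s>0$, with a constant $c_\gamma>0$. Taking divided differences gives

$$k(u,v)=\frac{u^r-v^r}{u^p-v^p}=c_\gamma\int_0^\infty\frac{t^\gamma\,dt}{(u^p+t)(v^p+t)}. \tag{8}$$

Thus $g_r$ is increasing and the sampler is smooth.

Let $A$ be the nonnegative self-adjoint operator on $L^2_0$ defined by the closed, densely defined form $\int w^p|f|^2d\pi$. For bounded $w$ this is simply $Af=w^pf-\pi(w^pf)$, where $\pi(\cdot)$ denotes expectation.

**Theorem 2.** *For the acceptance function $g_r$, $r>0$,*

$$T_0=\lambda(A^{1/p}).$$

*If $0<z<\infty$ and $\pi(C_z)=0$, then $\lambda_z$ is an eigenvalue of $T_0$ if and only if*

$$\int\frac{\nu(du)}{(u^p-z^p)^2}<\infty\quad\text{and}\quad\int\frac{\nu(du)}{u^p-z^p}=0. \tag{9}$$

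*The eigenspace is then spanned by $1/(w^p-z^p)$.*

*Proof.* Let $f\in L_0^2$, $t>0$ and $b_t=1/(w^p+t)$. The function

$$\varphi=b_t\Big(f-\frac{\pi(b_tf)}{\pi(b_t)}\Big)$$

is centred, lies in the form domain, and makes $(w^p+t)\varphi-f$ constant. Hence $\varphi=(A+t)^{-1}f$, and

$$\frac12\iint b_t(x)b_t(y)|f(x)-f(y)|^2\pi(dx)\pi(dy)=\pi(b_t)\pi(b_t|f|^2)-|\pi(b_tf)|^2=\pi(b_t)\langle(A+t)^{-1}f,f\rangle.$$

Let $\rho_f$ be the spectral measure of $f$ for $A$, and integrate this identity against $c_\gamma t^\gamma dt$. By (3), (8) and Tonelli's theorem,

$$\langle(I-T)f,f\rangle=\int\Big(c_\gamma\int_0^\infty\frac{t^\gamma\pi(b_t)}{s+t}dt\Big)\rho_f(ds)=\int\big(1-\lambda(s^{1/p})\big)\rho_f(ds).$$

This proves the representation.

Here $\lambda$ is strictly increasing everywhere, so $T_0f=\lambda_zf$ is equivalent to $Af=z^pf$. Testing the latter equation against centred functions supported on $B_s$, for every $s$, shows that $(w^p-z^p)f$ is constant. Conversely, any $f\in L^2_0$ with this property lies in the form domain and satisfies $Af=z^pf$. Finally, (9) says precisely that $1/(w^p-z^p)\in L_0^2$. ∎

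The second integral in (9) is strictly increasing in $z$ on each gap. A gap therefore produces an eigenvalue exactly when this integral changes sign there.

The Metropolis rule has a parallel representation. It gives a short proof of the inclusion found by Gåsemyr (2006) and Yang and Liu (2023), and is an operator counterpart of the transition formula of Smith and Tierney (1996).

Let $E_s$ be the orthogonal projection of $L_0^2$ onto the centred functions supported on $B_s$. These projections are increasing and right continuous, with strong limits $0$ and $I$ as $s\to0$ and $s\to\infty$. They define a self-adjoint operator $Y=\int s\,dE_s$.

**Proposition 1.** *If a monotone sampler has $k(u,v)=h(\max(u,v))$, then $T_0=\lambda(Y)$ and $\operatorname{spec}(T_0)\subseteq\Lambda$.*

*Proof.* With the measure $\tau=-dh$ we have $k(u,v)=\int\mathbf 1\{u\le s\}\mathbf 1\{v\le s\}\tau(ds)$. Hence

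$$1-\lambda_u=\int_u^\infty\pi(B_s)\tau(ds),\qquad\langle(I-T)f,f\rangle=\int\pi(B_s)\|E_sf\|^2\tau(ds),$$

where the second identity follows from (3). Tonelli's theorem gives $T_0=\lambda(Y)$. Since $E_s$ is locally constant outside $\mathcal W$, we have $\operatorname{spec}(Y)\subseteq\mathcal W$. ∎

## 4 The general case

We return to an arbitrary monotone sampler and fix a gap $(\alpha,\beta)$. Let $V_-$ and $V_+$ be the spaces of centred functions supported on $\{w\le\alpha\}$ and $\{w\ge\beta\}$. The orthogonal complement of $V=V_-\oplus V_+$ in $L_0^2$ is spanned by the unit vector $e$ proportional to $\mathbf 1_{B_\alpha}-\pi(B_\alpha)$. Let $Q$ be the orthogonal projection onto $V$, and put $T_V=QT|_V$ and $\xi=QTe$.

**Lemma 3.** *For $\theta\in(\lambda_\alpha,\lambda_\beta)$ the operator $T_V-\theta$ is invertible, and*

$$F_{\alpha,\beta}(\theta)=\langle Te,e\rangle-\theta-\langle(T_V-\theta)^{-1}\xi,\xi\rangle \tag{10}$$

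*is strictly decreasing on this interval. Such a $\theta$ belongs to $\operatorname{spec}(T_0)$ if and only if $F_{\alpha,\beta}(\theta)=0$. It is then a simple eigenvalue, with eigenvector $e-(T_V-\theta)^{-1}\xi$.*

*Proof.* Let $f=f_-+f_+$ with $f_\pm\in V_\pm$, and put $\eta=\min(\theta-\lambda_\alpha,\lambda_\beta-\theta)$. By (7),

$$\operatorname{Re}\langle(T_V-\theta)f,f_+-f_-\rangle=\langle(T-\theta)f_+,f_+\rangle-\langle(T-\theta)f_-,f_-\rangle\ge\eta\|f\|^2.$$

Since $\|f_+-f_-\|=\|f\|$, we get $\|(T_V-\theta)f\|\ge\eta\|f\|$. The self-adjoint operator $T_V-\theta$ is therefore invertible.

The number (10) is the Schur complement of this block in $T_0-\theta$, for the decomposition $L_0^2=V\oplus\mathbb Ce$. This gives the criterion for invertibility and the description of the kernel. Finally,

$$F'_{\alpha,\beta}(\theta)=-1-\|(T_V-\theta)^{-1}\xi\|^2<0.\qquad∎$$

Let $\mathcal E$ be the set of zeros of the functions (10), over all gaps. Let $\Lambda'$ be the set of values $\lambda_z$ for which $z$ is isolated in $\mathcal W$ and $C_z$ is an atom of $\pi$. This set is empty when $\pi$ is non-atomic.

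**Theorem 3.** *For every monotone sampler,*

$$(\Lambda\setminus\Lambda')\cup\mathcal E\ \subseteq\ \operatorname{spec}(T_0)\ \subseteq\ \Lambda\cup\mathcal E\ \subseteq\ [\lambda_{w_*},\lambda_{w^*}].$$

*Each gap contributes at most one point to $\mathcal E$, and this point is a simple eigenvalue. A point $\lambda_z\in\Lambda'$ lies in $\operatorname{spec}(T_0)$ if and only if $\dim\ker H_z\ge2$, which never happens when $k$ is strictly decreasing in each variable. In particular, for non-atomic $\pi$,*

$$\operatorname{spec}(T)=\Lambda\cup\{1\}\cup\mathcal E.$$

*Proof.* If $w_*>0$, then (7) with $z=w_*$ gives $T_0\ge\lambda_{w_*}$. If $w_*=0$, the same bound follows from (7) on the dense set of centred functions that vanish on some $B_z$, $z>0$. Similarly $T_0\le\lambda_{w^*}$, by (7) if $w^*<\infty$ and by (3) otherwise.

By lemma 1, the set $[\lambda_{w_*},\lambda_{w^*}]\setminus\Lambda$ is the union of the intervals $(\lambda_\alpha,\lambda_\beta)$ over all gaps. Lemma 3 now gives $\operatorname{spec}(T_0)\setminus\Lambda=\mathcal E$, together with the assertions about $\mathcal E$.

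Weyl's theorem states that self-adjoint operators with compact difference have the same essential spectrum (Kato (1976), chapter IV). Thus $R$, $T$ and $T_0$ have the same essential spectrum, and it contains every non-isolated point of $\Lambda$.

An isolated point of $\Lambda$ has the form $\lambda_z$ with $z$ isolated in $\mathcal W$, so that $\pi(C_z)>0$. If $C_z$ is not an atom, it supports a non-zero centred function $f$. Then $Kf=0$ and $Tf=\lambda_zf$.

It remains to consider $\lambda_z\in\Lambda'$. This is an isolated simple eigenvalue of $R$, so it lies in $\operatorname{spec}(T_0)$ only if it is an eigenvalue. By lemma 2(i), a centred $f$ satisfies $Tf=\lambda_zf$ exactly when $H_zf$ is constant, and evaluation on $C_z$ shows that the constant is zero. The eigenspace is therefore $\ker H_z\cap L_0^2$. It has codimension one in $\ker H_z$, because $\mathbf 1_{C_z}\in\ker H_z$. If $k$ is strictly decreasing, then $d_z(u)>0$ for $u\neq z$, and lemma 2(iii) shows that $\mathbf 1_{C_z}$ spans $\ker H_z$. ∎

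By proposition 1, $\mathcal E$ is empty for the Metropolis rule, so theorem 3 contains Gåsemyr's theorem. If $\mathcal W$ is an interval of positive length, then every monotone sampler has $\operatorname{spec}(T_0)=[\lambda_{w_*},\lambda_{w^*}]$. For i-SIR, for example, the endpoints are given by $\lambda_u=E[u/(u+S_n)]$.

For acceptance functions, neither the monotonicity assumption nor the set $\mathcal E$ can be dropped. Call a pair $(\pi,q)$ *elementary* if $\pi$ is non-atomic and $\mathcal W$ is finite.

**Proposition 2.** *Let $g:(0,\infty)\to(0,1]$ satisfy $g(t)=tg(1/t)$.*

*(i) We have $\lambda_{w_*}\le T_0\le\lambda_{w^*}$ for all elementary pairs if and only if $g$ is nondecreasing.*

*(ii) Suppose $g$ is nondecreasing. Then $\operatorname{spec}(T)=\Lambda\cup\{1\}$ for all elementary pairs if and only if $g(t)=g(1)\min(1,t)$.*

*Proof.* Sufficiency follows from theorem 3 and proposition 1. For necessity, note that any finite set of weights, with any positive $q$-probabilities, is realized by an elementary pair after a common rescaling of the weights. The rescaling does not affect the acceptance probabilities.

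For (i), take weights proportional to $u,u',v$, where $u<u'$ and $v$ is arbitrary. Both $\lambda_u$ and $\lambda_{u'}$ are eigenvalues of $T_0$, as in the preceding proof. Since $u=w_*$ or $u'=w^*$, the hypothesis gives $\lambda_u\le\lambda_{u'}$. Letting $q(C_v)\to1$ yields $g(v/u)\ge g(v/u')$.

For (ii), take $\mathcal W=\{u,v\}$ with $t=v/u>1$. A non-zero centred function of $w$ is an eigenvector with eigenvalue $1-k(u,v)<1$. This eigenvalue belongs to $\Lambda$ only if $k(u,v)$ equals $k(u,u)$ or $k(v,v)$, that is, only if $g(t)\in\{tg(1),g(1)\}$. Since $g$ is continuous and bounded, $g(t)=g(1)$ for all $t>1$. The identity $g(t)=tg(1/t)$ gives the values for $t<1$. ∎

## 5 The spectral type

The space $\mathcal G\subseteq L^2(\pi)$ of functions of $w$ reduces both $R$ and $K$, and $K=0$ on $\mathcal G^\perp$. Hence

$$T_0\cong T_0^\nu\oplus R|_{\mathcal G^\perp}, \tag{11}$$

where $T_0^\nu$ belongs to the sampler with the same $k$ and with $\Omega=(0,\infty)$, $\pi=\nu$, $w(u)=u$. We call this the reduced sampler. The following estimate lets us treat it like a rank one perturbation of $R$.

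**Lemma 4.** *Consider a smooth reduced sampler. Let $0<\alpha\le\beta<\infty$ satisfy $\nu((0,\alpha])>0$ and $\nu([\beta,\infty))>0$. For $z\in[\alpha,\beta]$ put*

$$\Delta(u)=\lambda_u-\lambda_z,\qquad D=|\Delta|,\qquad\delta(u)=\min(|u-z|,1).$$

*Suppose that $\varepsilon>0$, or that $\varepsilon=0$ and $z\notin\mathcal W$. Then $G=(H_z-i\varepsilon)^{-1}$ exists. With a constant $c$ independent of $z$ and $\varepsilon$,*

$$\delta/c\le D\le c\delta,\qquad\|GD\|\le c,\qquad\|G\mathbf 1-(\Delta-i\varepsilon)^{-1}\|\le c.$$

*Here $D$ acts by multiplication in the second bound, and the last norm is that of $L^2(\nu)$.*

*Proof.* We write $\lesssim$ for inequalities up to a constant independent of $z$ and $\varepsilon$. By (M1) and $D\le1$ we have $D\lesssim\delta$.

Put $J=[\alpha/2,\beta+1]$, and choose compact sets $P_-\subset(0,\alpha]$ and $P_+\subset[\beta,\infty)$ of positive $\nu$-measure. On $J\times(P_-\cup P_+)$ the function $-\partial_uk$ has a positive minimum. Restrict the integral defining $d_z(u)$ to $P_-$ when $u>z$ and to $P_+$ when $u<z$. This gives $\delta\lesssim d_z$. Since $d_z\le D$ by monotonicity,

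$$\delta\lesssim d_z\le D\lesssim\delta. \tag{12}$$

For $\varepsilon>0$, $G$ exists by self-adjointness. For $\varepsilon=0$ and $z\notin\mathcal W$, it exists by (12) and lemma 2(iii).

We claim that

$$|m_z(u,v)|\lesssim\delta(u)\delta(v)\big(1+k(u,v)\big).$$

For $u,v\in J$, this follows because $\partial_u\partial_vk$ is bounded on $J^2$. Outside $J$, the function $\delta$ is bounded away from zero. For $u\in J$ and $v\notin J$ we may therefore use $|m_z(u,v)|\le2C|1/u-1/z|$, and similarly with $u$ and $v$ exchanged. When both lie outside $J$, use $|m_z|\le k+3C/\alpha$. This proves the claim.

Since $k(u,v)^2\le C^2/(uv)$, we have $k\in L^2(\nu\otimes\nu)$. By the claim and (12),

$$H_z=\Delta+DLD,\qquad\|L\|\lesssim1, \tag{13}$$

for a Hilbert-Schmidt operator $L$.

Now let $h\in L^2(\nu)$ and $f=GDh$. Since $\langle f,\operatorname{sgn}(w-z)f\rangle$ is real, lemma 2(iii) and (12) give

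$$\|Df\|^2\le\int D|f|^2d\nu\lesssim\operatorname{Re}\langle(H_z-i\varepsilon)f,\operatorname{sgn}(w-z)f\rangle\le\|h\|\,\|Df\|.$$

Thus $\|Df\|\lesssim\|h\|$. By (13), $(\Delta-i\varepsilon)f=D(h-LDf)$, so $|f|\le|h-LDf|$ almost everywhere. Hence $\|f\|\lesssim\|h\|$, which is the bound on $GD$.

Finally, put $h_0=(\Delta-i\varepsilon)^{-1}$. By (13), $G\mathbf 1-h_0=-GDL(Dh_0)$. Since $|Dh_0|\le1$, the last bound follows. ∎

A first consequence is that the extra eigenvalues in theorem 3 occur under a mild condition.

**Proposition 3.** *Suppose the sampler is smooth and a gap $(\alpha,\beta)$ satisfies*

$$\int\frac{\nu(du)}{|u-\alpha|}=\int\frac{\nu(du)}{|u-\beta|}=\infty.$$

*Then $T_0$ has exactly one eigenvalue in $(\lambda_\alpha,\lambda_\beta)$.*

*Proof.* By (11) and theorem 3, it suffices to find one for the reduced sampler. The map $z\mapsto H_z$ is norm continuous by (M1). Hence $\Phi(z)=\langle H_z^{-1}\mathbf 1,\mathbf 1\rangle$ is real and continuous on $(\alpha,\beta)$. By lemma 4,

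$$\Big|\Phi(z)-\int\frac{\nu(du)}{\lambda_u-\lambda_z}\Big|\le c.$$

Since $\lambda$ is locally Lipschitz, the hypothesis and monotone convergence give $\Phi(\alpha+)=-\infty$ and $\Phi(\beta-)=+\infty$. At a zero $z$ of $\Phi$, the non-zero function $H_z^{-1}\mathbf 1$ is centred. By lemma 2(i) it is an eigenvector with eigenvalue $\lambda_z\in(\lambda_\alpha,\lambda_\beta)$. ∎

We use two classical results for the final theorem.

- The Kato-Rosenblum theorem: self-adjoint operators with trace class difference have unitarily equivalent absolutely continuous parts (Kato (1976), chapter X).
- The theorem of de la Vallée Poussin: the singular part of a finite measure $\rho$ on $\mathbb R$ is carried by the set of $\theta$ for which $\int\varepsilon\,((s-\theta)^2+\varepsilon^2)^{-1}\rho(ds)\to\infty$ as $\varepsilon\downarrow0$ (Simon (2005), chapter 11).

Define

$$Z=\{z\in(w_*,w^*):\ \nu([z-t,z+t])=o(t)\text{ as }t\downarrow0\}.$$

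This set is empty if $\nu$ has a density that is locally bounded away from zero on $(w_*,w^*)$.

**Theorem 4.**

*(i) For every monotone sampler, the absolutely continuous parts of $T_0$ and $R$ are unitarily equivalent.*

*(ii) For a smooth sampler, the singular part of every spectral measure of $T_0^\nu$, including its atoms, is carried by $\lambda(Z)$.*

*(iii) Suppose that $\nu$ is absolutely continuous. Suppose also that either the sampler is smooth and $Z=\emptyset$, or $k(u,v)=h_n(\max(u,v))$, which for $n=1$ is the Metropolis rule. Then $T_0$ is purely absolutely continuous and unitarily equivalent to $R$.*

*Proof.* Part (i) follows from lemma 1, the Kato-Rosenblum theorem on $\mathcal G$, and (11).

For (ii) we work with the reduced sampler. The function $\lambda$ is now $C^1$ with positive derivative on $(0,\infty)$. By density, it suffices to consider the spectral measure $\rho$ of a bounded, Lipschitz, centred function $\varphi$.

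Fix $z\in(w_*,w^*)\setminus Z$ and use lemma 4 with $\alpha=\beta=z$. Constants below may depend on $z$ and $\varphi$, but not on $\varepsilon>0$. We can write $\varphi-\varphi(z)=Dh$ with $h$ bounded. Let $f=(T_0^\nu-\lambda_z-i\varepsilon)^{-1}\varphi$. By lemma 2(i), there is a scalar $a$ such that

$$f=GDh+aG\mathbf 1.$$

Since $f$ is centred and $\|GDh\|\lesssim1$, we have $|a|\,|\langle G\mathbf 1,\mathbf 1\rangle|\lesssim1$. Moreover $\operatorname{Im}\langle G\mathbf 1,\mathbf 1\rangle=\varepsilon\|G\mathbf 1\|^2$. Therefore

$$\sqrt\varepsilon\,\|f\|\lesssim\sqrt\varepsilon+\frac1{\sqrt\varepsilon\,\|G\mathbf 1\|}. \tag{14}$$

Lemma 4 also gives

$$\sqrt\varepsilon\,\|G\mathbf 1\|\ge\Big(\int\frac{\varepsilon\,d\nu}{\Delta^2+\varepsilon^2}\Big)^{1/2}-c\sqrt\varepsilon\ge\Big(\frac{\nu([z-\varepsilon/c,z+\varepsilon/c])}{2\varepsilon}\Big)^{1/2}-c\sqrt\varepsilon.$$

Since $z\notin Z$, the right side is bounded below by a positive constant along some sequence $\varepsilon\to0$. By (14), the quantity

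$$\varepsilon\|f\|^2=\int\frac{\varepsilon\,\rho(ds)}{(s-\lambda_z)^2+\varepsilon^2}$$

is bounded along that sequence. By theorem 3 and the theorem of de la Vallée Poussin, the singular part of $\rho$ is carried by $\lambda(Z)\cup\{\lambda_{w_*},\lambda_{w^*}\}$.

It remains to show that the two endpoints are not eigenvalues. Suppose $T_0^\nu f=\lambda_{w_*}f$. If $\nu(\{w_*\})>0$, lemma 2 with $z=w_*$ shows that $f$ vanishes outside this point. Since $f$ is centred, $f=0$.

If $\nu(\{w_*\})=0$, then for $z\in(w_*,w^*)$ let $f_z$ be the orthogonal projection of $f$ onto the centred functions supported on $(z,\infty)$. On that interval $f_z$ differs from $f$ by a constant, so lemma 2 gives

$$\langle(T-\lambda_z)f_z,f_z\rangle\ge\frac12\iint_{u,v>z}n_z(u,v)|f(u)-f(v)|^2\nu(du)\nu(dv).$$

As $z\downarrow w_*$ we have $f_z\to f$, and the left side tends to zero. For $u,v>z$, the function $n_z(u,v)$ is positive and increases as $z$ decreases. The right side must therefore vanish for every $z$. Thus $f$ is constant, and hence zero. The same argument with $\sigma=-1$ and $z\uparrow w^*$ treats the upper endpoint, including $w^*=\infty$. This proves (ii).

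In both cases of (iii), $\lambda$ is $C^1$ with positive derivative on $(w_*,\infty)$. In the second case this holds because $\lambda'(u)=-h_n'(u)\pi(B_u)$. Hence $\lambda$ maps absolutely continuous measures on this interval to absolutely continuous measures, and $R$ is purely absolutely continuous.

In the first case, $T_0$ is then purely absolutely continuous by (ii) and (11). In the second case, the function

$$s\mapsto\|E_sf\|^2=\int_{B_s}|f|^2d\pi-\frac{\big|\int_{B_s}f\,d\pi\big|^2}{\pi(B_s)}$$

is locally absolutely continuous on $(w_*,\infty)$ and tends to zero as $s\downarrow w_*$. Thus $Y$ is purely absolutely continuous, and so is $T_0=\lambda(Y)$. In either case, (i) gives the unitary equivalence. ∎

By the differentiation theorem for measures, $\nu(Z)=0$. For a smooth sampler, the singular part of $T_0^\nu$ is therefore carried by a set to which the distribution of the rejection probability gives no mass. The Metropolis rule behaves differently: by proposition 1, every atom $z>w_*$ of $\nu$ makes $\lambda_z$ an eigenvalue of $T_0^\nu$.
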